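# On the number of neighbors needed for adversarial robustness in classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-nearest neighbor classifier is consistent under very weak conditions on $k$, but consistency does not protect it against perturbed test inputs. Wang, Jha and Chaudhuri (2018) proved that, with noisy labels, it is not robust for constant $k$ and is robust for $k=\Omega(\sqrt{dn\log n})$. What happens in between? We close this gap and find the critical $k$ with its exact constant. Let $q$ be the noise level and $I=-\frac12\log\{4q(1-q)\}$. For regular densities in fixed dimension, robustness appears at $kI=\log n+(d-\frac32)\log\log n+O(1)$, and below this value we determine the robustness radius up to a constant factor. Over all input distributions, the critical value of $kI$ is asymptotic to $\lceil d/2\rceil\log(n/d)$, and data of intrinsic dimension one attain it. On the sphere we find the critical value for every sequence of dimensions $d=o(n)$. When $n$ is a power of $d$, it is asymptotic to $\frac d2\log\log d$.

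**KEY WORDS: Adversarial robustness, nearest neighbors, label noise, phase transition, scan statistics.**

## 1 Introduction

The $k$-nearest neighbor ($k$-NN) rule is among the best understood methods of classification. It is universally consistent whenever $k\to\infty$ and $k/n\to0$ (Stone, 1977), and its rates of convergence are known in great generality (Chaudhuri and Dasgupta, 2014). These guarantees concern a test input drawn independently of the training sample. They do not cover an input that an adversary has moved after inspecting the classifier (Szegedy et al., 2014).

Wang, Jha and Chaudhuri (2018) began the statistical study of $k$-NN under such attacks and identified two regimes. If $k$ is constant, the robustness radius tends to zero wherever the labels are noisy. If $k=\Omega(\sqrt{dn\log n})$, the region on which $k$-NN is robust approaches that of the Bayes classifier. They left the intermediate range open.

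Uniform convergence bounds narrow the gap from one side. They imply that a sufficiently large multiple of $d\log n$ neighbors is enough (Devroye, 1978; Xue and Kpotufe, 2018; Jiang, 2019; Balsubramani et al., 2019). They do not say whether the factor $\log n$ or the factor $d$ is needed. On the other side, the only non-robustness result for multivariate $k$-NN under label noise that we know of is the one for constant $k$. How many neighbors does robustness actually require? How does the answer depend on the dimension and on the geometry of the data?

### 1.1 Contributions

We locate the transition in three settings. Below the critical value an attack of fixed radius succeeds with probability tending to one, and above it with probability tending to zero. Write $L=\log(n/d)$.

| Input distribution | Dimension | Critical value of $kI$ |
|---|---|---|
| Density bounded above and below | fixed | $\log n+(d-\frac32)\log\log n+O(1)$ |
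| Worst case in $\mathbb R^d$ | any $d=o(n)$ | $(1+o(1))\lceil d/2\rceil L$ |
| Uniform on the sphere $\mathbb S^d$ | any $2\le d=o(n)$ | $(1+o(1))\{L+\frac d2\log\min(d,L)\}$ |

First, for regular densities the transition takes only a bounded number of additional neighbors. We also obtain the order of the robustness radius below the transition. For a general continuous regression function, we show that the robust region grows from the empty set to that of the Bayes classifier as $k/\log n$ goes from $0$ to $\infty$.

Second, the order $d\log n$ given by uniform convergence is necessary in the worst case, and the correct coefficient is $\lceil d/2\rceil$. Here $d$ is the ambient dimension: the extremal distribution is supported on line segments.

Third, neither of these answers describes the sphere in high dimension. There the sample size enters only through an iterated logarithm.

### 1.2 Other related work

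*Label noise and adversarial examples.* Belkin, Hsu and Mitra (2018) and Paleka and Sanyal (2023) showed that classifiers which interpolate noisy labels are vulnerable. For interpolating regression estimators, Peng and Yang (2026) reduced the adversarial risk to the largest noise variable in the perturbation ball, and observed that this risk can grow with $n$. We also reduce robustness to a local maximum of the noise. Since $k$-NN does not interpolate, our maximum is taken over dependent sums, and the main task is to determine how many of them are effectively independent.

*Robust nonparametric classification.* Yang et al. (2020) and Bhattacharjee and Chaudhuri (2020, 2021) study separated data, pruned samples and robust notions of consistency. Khoury and Hadfield-Menell (2018) identify codimension as a source of vulnerability. Furon (2020) studies perturbations that change the rank of one neighbor. These works do not determine the critical number of neighbors.

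*Scan statistics and discrete geometry.* For $d=1$, our first threshold is essentially the law of Erdős and Rényi (1970), as refined by Deheuvels, Devroye and Lynch (1986). Chan (2009) obtained analogous asymptotics for translates of a fixed window over a Poisson field. Our windows have data-dependent radii, and in two of our settings the dimension may grow. We use the double sum method of Pickands (1969), the counting arguments of Clarkson and Shor (1989) and Seidel (1995), and Frieze's (1990) combination of a second moment bound with concentration. Our extremal distribution is a relative of the classical configurations with large Voronoi diagrams (Klee, 1980).

### 1.3 Outline

Section 2 sets up the problem. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Problem setup

### 2.1 Basic settings

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^d\times\{0,1\}$. Denote the input distribution by $\mu$, and let $\eta(x)=\mathbb P(Y=1\mid X=x)$. Distances are Euclidean, and $B(x,r)$ is the closed ball of radius $r$ around $x$.

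Throughout, $k=k_n$ is odd. Let $\mathcal N(z)$ be the set of indices of the $k$ inputs nearest to $z$, with ties broken by index. Let $R(z)$ be the distance from $z$ to the farthest of them. The $k$-NN classifier is
$$\hat g(z)=\mathbf 1\Big\{\sum_{i\in\mathcal N(z)}Y_i>k/2\Big\}.$$

Fix a noise level $q\in(0,1/2)$, and set
$$I=-\tfrac12\log\{4q(1-q)\},\qquad \pi_m=\mathbb P\{\mathrm{Bin}(m,q)>m/2\}.$$
We write $u\asymp v$ when $u/v$ lies between two positive constants. Chernoff's bound and Stirling's formula give, for all integers $m\ge1$,
$$\pi_m\le e^{-mI},\qquad \pi_m\asymp m^{-1/2}e^{-mI}. \tag{2.1}$$

### 2.2 Adversarial vulnerability

The two labels are symmetric, so we consider a test point $x$ whose Bayes label is $1$. Its *vulnerability* at radius $r$ is
$$V_n(x,r)=\mathbb P\{\hat g(z)=0\text{ for some }z\in B(x,r)\}.$$
We also write $\rho_n(x)=\inf\{\|z-x\|:\hat g(z)=0\}$. Whenever $\hat g(x)$ equals the Bayes label, this is the robustness radius of Wang, Jha and Chaudhuri (2018).

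If $\eta=1-q$ on the relevant inputs, then $V_n(x,0)=\pi_k$, which vanishes as soon as $k\to\infty$. For $r>0$ we ask:

**Q1.** What is the order of $\rho_n(x)$ when $k$ grows slowly?

**Q2.** At which $k$ does $V_n(x,r)$ fall from one to zero, and how does this value depend on $\mu$ and $d$?

## 3 Main results

### 3.1 The robustness radius

We begin in fixed dimension, under a local condition on the inputs.

**Assumption 1.** For some $r_0>0$, the restriction of $\mu$ to $B(x,r+r_0)$ has a density with values in $[a,b]$, where $0<a\le b<\infty$.

The vulnerability is governed by
$$\Lambda=n\,r^d\,k^{d-3/2}e^{-kI}.$$
In the next two theorems, $c_0,c,C>0$ depend only on $d,q,a,b,r_0$.

**Theorem 1 (Lower bound).** *Suppose Assumption 1 holds, $k\le c_0n$, and $\eta\le1-q$ on $B(x,r)$. Then*
$$V_n(x,r)\ge1-Ce^{-c\Lambda}-e^{-n/8}.$$

**Theorem 2 (Upper bound).** *Suppose Assumption 1 holds, $k\le c_0n$, and $\eta\ge1-q$ on $B(x,r+r_0)$. Then*
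$$V_n(x,r)\le C(\Lambda+e^{-kI}).$$

The factors of $\Lambda$ have a simple meaning. The perturbation ball holds about $nr^d/k$ disjoint neighborhoods. Each offers the adversary about $k^d$ separate attempts, and each attempt succeeds with probability $\pi_k$. The two bounds answer Q1.

**Corollary 1.** *Suppose that near $x$ the density of $\mu$ is bounded above and away from zero, and that $\eta=1-q$ near $x$. If $k\to\infty$ and*
$$s_n=\big(k^{3/2-d}e^{kI}/n\big)^{1/d}\to0,$$
*then $\rho_n(x)/s_n$ and $s_n/\rho_n(x)$ are both bounded in probability.*

### 3.2 Phase transitions

We now answer Q2. The radius $r>0$ and the number $\varepsilon\in(0,1)$ are fixed.

**Theorem 3 (Regular density regime).** *Fix $d$ and a distribution satisfying Assumption 1, and let $k/n\to0$.*

*(i) Suppose $\eta=1-q$ on $B(x,r+r_0)$, and put*
$$\omega_n=kI-\log n-(d-\tfrac32)\log\log n.$$
*Then $V_n(x,r)\to1$ if $\omega_n\to-\infty$, and $V_n(x,r)\to0$ if $\omega_n\to+\infty$.*

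*(ii) Suppose instead that $\eta$ is continuous on $B(x,r+r_0)$ and $k/\log n\to\kappa\in[0,\infty]$. Put $\Delta_\kappa=\frac12\sqrt{1-e^{-2/\kappa}}$, with $\Delta_0=\frac12$ and $\Delta_\infty=0$. Then*
$$V_n(x,r)\to\begin{cases}1&\text{if }\min_{B(x,r)}\eta<\frac12+\Delta_\kappa,\\[2pt] 0&\text{if }\min_{B(x,r)}\eta>\frac12+\Delta_\kappa.\end{cases}$$

Part (ii) joins the two regimes of Wang, Jha and Chaudhuri. Their negative conclusion extends to every $k=o(\log n)$, and their positive conclusion holds once $k/\log n\to\infty$. For $k\sim\kappa\log n$, the adversary need only reach the band $\{|\eta-\frac12|<\Delta_\kappa\}$ around the Bayes boundary.

Next we drop Assumption 1 and let $d=d_n$ vary. Put
$$D=\lceil d/2\rceil,\qquad L=\log(n/d).$$
For $k\le n/2$, let $\mathcal P$ be the set of distributions with $\mu(B(x,r))\ge2k/n$ and $\eta\ge1-q$ on $B(x,3r)$. These conditions keep every perturbed neighborhood within the correct class with high probability, so that failures are due to noise.

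**Theorem 4 (Distribution-free regime).** *Suppose $n/d\to\infty$ and $k\le n/2$. Then*
$$\sup_{\mathcal P}V_n(x,r)\to\begin{cases}1&\text{if }kI\le(1-\varepsilon)DL,\\ 0&\text{if }kI\ge(1+\varepsilon)DL.\end{cases}$$
*The first limit is attained with $\eta\equiv1-q$ and $\mu$ uniform on $D$ line segments. Moreover, for every $n>d$,*
$$\sup_{\mathcal P}V_n(x,r)\le e^{-k/4}+\exp\big[D\{\log(n/D)+2\log(1+k/D)+7\}-kI\big]. \tag{3.1}$$

**Remark 1.** In the extremal example the adversary leaves the support of $\mu$. It chooses a point nearly equidistant from all $D$ segments, and collects an unusually noisy block of labels from each of them.

Our last setting is a standard model of high-dimensional data. Let $\mathbb S^d$ be the unit sphere of $\mathbb R^{d+1}$, and define
$$H_d(\lambda)=\lambda+\tfrac d2\log\min(d,\lambda),\qquad\lambda\ge1.$$

**Theorem 5 (High-dimensional regime).** *Let $d=d_n\ge2$ with $n/d\to\infty$. Let $\mu$ be uniform on $\mathbb S^d$, $\eta\equiv1-q$, $x\in\mathbb S^d$ and $0<r<1$. Then*
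$$V_n(x,r)\to\begin{cases}1&\text{if }kI\le(1-\varepsilon)H_d(L),\\ 0&\text{if }kI\ge(1+\varepsilon)H_d(L).\end{cases}$$
*In the first case the adversarial point can be chosen on the sphere.*

**Remark 2.** Changing labels from $1$ to $0$ can only help the adversary. The first limit therefore holds for every $\eta\le1-q$. In particular, it holds for any target classifier whose labels are flipped with probability $q$.

### 3.3 The effects of sample size and dimension

More data shrink the robustness radius unless $k$ is increased as well. In Corollary 1 the radius is proportional to $n^{-1/d}$, and each additional neighbor multiplies it by about $e^{I/d}$. Each doubling of the sample therefore costs about $(\log2)/I$ additional neighbors.

On the sphere, the dimension has no first-order effect while $d=o(\log n/\log\log n)$. At the other extreme, take $n=d^\alpha$ with $\alpha>1$. The critical $k$ is then asymptotic to $d\log\log d/(2I)$ on the sphere, and to $(\alpha-1)d\log d/(2I)$ in the worst case. In both cases $k=O(d)$ is too small, although the error at an unperturbed point is exponentially small in $k$.

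### 3.4 Implications for other nearest neighbor rules

Reweighting the neighbors cannot improve the leading term in Theorem 3.

**Proposition 1.** *Fix $d$, suppose Assumption 1 holds, and let $kI\le(1-\varepsilon)\log n$. Let $\tilde g(z)$ be any measurable $\{0,1\}$-valued function of $z$, the inputs, and the labels $(Y_i)_{i\in\mathcal N(z)}$. Let $v_1$ be the probability that $\tilde g$ takes the value $0$ in $B(x,r)$ when $\eta\equiv1-q$. Let $v_0$ be the probability that it takes the value $1$ there when $\eta\equiv q$. Then $\liminf(v_0+v_1)\ge1$.*

The dependence on the dimension can be removed by a different change. Replace the query by its nearest training input, and apply $k$-NN there. This is the denoised 1-NN rule of Xue and Kpotufe (2018), without subsampling. It uses at most $n$ neighborhoods. Hence, with probability at least $1-ne^{-kI}$, each of its neighborhoods that lies in $\{\eta\ge1-q\}$ votes correctly, whatever $\mu$ and $d$ are. Theorems 4 and 5 show that ordinary $k$-NN has no such guarantee.

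## 4 Discussion

The number of neighbors needed for robustness is the logarithm of the effective number of neighborhoods within reach, divided by $I$. We have computed this quantity for regular densities, for the sphere, and in the worst case.

Our results keep $q$ fixed and use the Euclidean metric. On the sphere, the upper bound is proved for a constant Bayes rule, while the lower bound holds for every target. We have not treated noise levels that approach $1/2$ with $n$. It would also be useful to find the coefficient for data of a prescribed intrinsic dimension between $1$ and $d$.

# Appendix

## A.1 Notation and preliminaries

The constants $c,C$ may change from line to line. For a binomial variable $Q$ with mean $\nu$ and any real $m>0$,
$$\mathbb P(Q\ge m)\le(e\nu/m)^m,\qquad\mathbb P(Q\le\nu/2)\le e^{-\nu/8}. \tag{A.1}$$
For fixed $u\in(q,1)$, let $\mathrm{kl}(u)=u\log\frac uq+(1-u)\log\frac{1-u}{1-q}$. Then $\mathrm{kl}(1/2)=I$ and
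$$e^{-k\,\mathrm{kl}(u)-o(k)}\le\mathbb P\{\mathrm{Bin}(k,q)\ge uk\}\le e^{-k\,\mathrm{kl}(u)}. \tag{A.2}$$

## A.2 Proof of Theorems 1 and 2

### A.2.1 A local estimate

We first work at the scale of one neighborhood.

**Lemma 1.** *There are $A\ge2$ and $c,C>0$, depending only on $d,q,a,b$, with the following property. Let $B^*=B(0,A+2)$. Suppose $n\ge2k$, $\mu(B^*)\le1/2$, and $n\mu$ has a density with values in $[ak,bk]$ on $B^*$.*

*(i) If $\eta\le1-q$ on $B^*$, then $\mathbb P\{\exists z\in B(0,1):R(z)\le A,\ \hat g(z)=0\}\ge ck^d\pi_k$.*

*(ii) If $\eta\ge1-q$ on $B^*$, then $\mathbb P\{\exists z\in B(0,1/k):\hat g(z)=0\}\le C\pi_k$.*

*Proof.* Let $v_d$ be the volume of the unit ball. By (A.1), for $z\in B(0,1)$ and $A$ large enough,
$$\mathbb P\{R(z)\notin[1/A,A]\}\le(ebv_dA^{-d})^k+e^{-av_dA^dk/8}\le q^k\le\pi_k\le\tfrac12. \tag{A.3}$$
We also use the usual conditional description of the sample. Given $R(z)=R\in[1/A,A]$, one input lies on the boundary of $B(z,R)$. A further $k-1$ inputs are i.i.d. from $\mu$ conditioned on this ball, and the remaining $n-k$ are i.i.d. from $\mu$ conditioned on its complement. Here $\mu(B(z,R))\asymp k/n$.

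*Part (i).* By a monotone coupling of the labels, we may assume $\eta=1-q$ on $B^*$. For $z\in B(0,1)$, let
$$E_z=\{R(z)\in[1/A,A],\ \hat g(z)=0\}.$$
By (A.3), $\mathbb P(E_z)\ge\pi_k/2$. We claim that
$$\mathbb P(E_z\cap E_{z'})\le C\pi_ke^{-ck\|z-z'\|},\qquad z,z'\in B(0,1). \tag{A.4}$$

Condition first on inputs for which both radii lie in $[1/A,A]$, and put $m=|\mathcal N(z)\setminus\mathcal N(z')|$. Let $S,S',S_1,S_2$ count the zero labels in
$$\mathcal N(z),\qquad\mathcal N(z'),\qquad\mathcal N(z)\setminus\mathcal N(z'),\qquad\mathcal N(z')\setminus\mathcal N(z),$$
respectively. Then $S'=S-S_1+S_2$. With $\gamma=(1/2-q)/3$, the inequality $S'>k/2$ forces one of
$$S>k/2+\gamma m,\qquad S_1<(1/2-\gamma)m,\qquad S_2>(q+\gamma)m.$$

Given $S>k/2$, each of these events has probability at most $Ce^{-cm}$. For the first, consecutive binomial probabilities above $k/2$ have ratio at most $q/(1-q)$. For the second, $S_1$ given $S$ is hypergeometric with mean at least $m/2$, so Hoeffding's inequality applies. For the third, $S_2$ is $\mathrm{Bin}(m,q)$ and independent of $S$. Thus both votes are $0$ with conditional probability at most $C\pi_ke^{-cm}$.

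It remains to average over $m$. Condition only on $R(z)=R\in[1/A,A]$, and let $m_1,m_2$ count the inputs in
$$\Gamma_1=B(z,R)\setminus B(z',R),\qquad\Gamma_2=B(z',R)\setminus B(z,R).$$
If $R(z')\le R$, every input in $\Gamma_1$ belongs to $\mathcal N(z)\setminus\mathcal N(z')$. Otherwise every input in $\Gamma_2$ belongs to $\mathcal N(z')\setminus\mathcal N(z)$. Hence $m\ge\min(m_1,m_2)$.

Put $t=\|z-z'\|\le2$. Both $\Gamma_1$ and $\Gamma_2$ lie in $B^*$ and have volume at least $ct$. So $m_1$ stochastically dominates $\mathrm{Bin}(k-1,ct)$, and $m_2$ dominates $\mathrm{Bin}(n-k,ckt/n)$. It follows that $\mathbb E(e^{-cm}\mid R)\le Ce^{-c'kt}$, which proves (A.4).

Now take the grid $\mathcal G=B(0,1)\cap(\ell/k)\mathbb Z^d$, where $\ell$ is a large constant. Bonferroni's inequality gives
$$\mathbb P\Big(\bigcup_{z\in\mathcal G}E_z\Big)\ge|\mathcal G|\,\pi_k\Big(\frac12-C\sum_{w\in\mathbb Z^d\setminus\{0\}}e^{-c\ell\|w\|}\Big)\ge\frac{|\mathcal G|\,\pi_k}4.$$
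Since $|\mathcal G|\ge ck^d$, part (i) follows.

*Part (ii).* Suppose $R=R(0)\in[1/A,A]$. For $\|z\|\le1/k$ we have $|R(z)-R|\le1/k$. Thus $\mathcal N(z)$ contains every input of norm less than $R-2/k$, and none of norm greater than $R+2/k$.

Let $Q$ count the inputs in the remaining shell. At most $2^Q$ sets $\mathcal N(z)$ occur, and all their inputs lie in $B^*$. Given the inputs, each set votes $0$ with probability at most $\pi_k$. The shell has volume at most $C/k$, hence mass at most $C/n$. The conditional description of the sample gives
$$\mathbb E(2^Q\mid R)\le2(1+C/k)^{k}(1+C/n)^n\le C'.$$
A union bound and (A.3) finish the proof. ∎

### A.2.2 Finalizing the proofs

Let $h=(k/n)^{1/d}$. When lengths are measured in units of $h$, the density of $n\mu$ lies in $[ak,bk]$.

*Theorem 1.* Take $A$ from Lemma 1 with $(a/2,2b)$ in place of $(a,b)$. If $r\le C_1h$ for a large constant $C_1$, then $\Lambda\le C_1^dk^{d-1/2}e^{-kI}$ is bounded, and the assertion is trivial for large $C$.

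Otherwise $B(x,r)$ contains at least $\max\{4,c(r/h)^d\}$ disjoint balls of radius $(A+2)h$. Keeping the lightest quarter leaves $M\ge c'(r/h)^d$ balls of total mass at most $1/4$. By Hoeffding's inequality, their union contains more than $n/2$ inputs with probability at most $e^{-n/8}$.

Reveal the labeled sample in these balls one at a time. Suppose at most $n/2$ points have been revealed so far. The remaining $n'\ge n/2$ inputs are i.i.d. from a distribution $\mu'$, namely $\mu$ conditioned to avoid the earlier balls. On the next ball, the rescaled density of $n'\mu'$ lies in $[ak/2,2bk]$, and this ball has $\mu'$-mass at most $1/3$. Also $n'\ge2k$ if $c_0\le1/4$.

The event in Lemma 1(i) depends only on the sample in this ball. It therefore has conditional probability at least $ck^d\pi_k$, and it yields a zero of $\hat g$ in $B(x,r)$. Consequently
$$1-V_n(x,r)\le e^{-n/8}+\exp(-cMk^d\pi_k).$$
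By (2.1), $Mk^d\pi_k\ge c\Lambda$. ∎

*Theorem 2.* Cover $B(x,r)$ by at most $C\{1+(rk/h)^d\}$ balls of radius $h/k$ with centers in $B(x,r)$. For small $c_0$, Lemma 1(ii) applies at each center. Hence
$$V_n(x,r)\le C(1+nr^dk^{d-1})\pi_k,$$
and (2.1) gives the result. ∎

## A.3 Proof of Corollary 1 and Theorem 3

In Corollary 1, $s_n\to0$ implies $k=O(\log n)$. At radius $r=us_n$ we have $\Lambda=u^d$. Theorems 1 and 2 place every limit point of $V_n(x,us_n)$ between $1-Ce^{-cu^d}$ and $Cu^d$. Letting $u\to0$ and $u\to\infty$ proves the corollary.

For Theorem 3(i), write $\log\Lambda=\log n-\psi(k)+O(1)$, where $\psi(u)=uI-(d-\frac32)\log u$. At
$$k_0=\{\log n+(d-\tfrac32)\log\log n\}/I$$
we have $\psi(k_0)=\log n+O(1)$. Moreover, $\psi'\ge I/2$ outside a bounded interval. Thus $\omega_n\to-\infty$ gives $\Lambda\to\infty$, while $\omega_n\to+\infty$ gives $\Lambda\to0$ and $k\to\infty$. Apply Theorems 1 and 2.

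For Theorem 3(ii), let $\eta_*=\min_{B(x,r)}\eta$. We may choose $q$ freely. For $0<\kappa<\infty$, the equation $\kappa I=1$ is equivalent to $1-q=\frac12+\Delta_\kappa$.

Suppose $\eta_*>\frac12+\Delta_\kappa$, so that $\kappa>0$. Choose $1-q$ strictly between these two numbers, and shrink $r_0$ so that $\eta\ge1-q$ on $B(x,r+r_0)$. Then $\kappa I>1$, so $\Lambda\to0$ and Theorem 2 applies.

Suppose $\eta_*<\frac12+\Delta_\kappa$ and $\kappa<\infty$. Choose $1-q$ strictly between $\max(\eta_*,\frac12)$ and $\frac12+\Delta_\kappa$. Then $\kappa I<1$, and $\eta\le1-q$ on a small ball inside $B(x,r)$. For that ball $\Lambda\ge n^{1-\kappa I-o(1)}$, so Theorem 1 applies.

Finally, suppose $\kappa=\infty$ and $\eta(z)<\frac12$ at some $z\in B(x,r)$. Apply Theorem 2 at $z$, with radius zero and the labels exchanged. It gives $\mathbb P\{\hat g(z)=0\}\to1$. ∎

## A.4 Proof of Theorem 4

### A.4.1 Lower bound

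Since $2D-1\le d$, we may work in $\mathbb R^D\times\mathbb R^{D-1}$. Let $e_1,\dots,e_D$ be the standard basis of the first factor. Let $v_1,\dots,v_{D-1}$ be that of the second, and put $v_D=0$. Take $\eta\equiv1-q$, and let $\mu$ be uniform on the disjoint segments
$$\Sigma_j=\{(te_j,v_j):0\le t\le1\},\qquad j=1,\dots,D.$$

We first show that one ball can cut an arbitrary closed interval, or the empty set, out of each segment. Write the desired subset of $\Sigma_j$ as $\{t:(t-s_j)^2\le w_j\}$, with $s_j\in[0,1]$ and $w_j\in[-1,1]$. A negative $w_j$ gives the empty set. Define $z=(s,y)$ by
$$y_j=\tfrac12(1+s_D^2-s_j^2+w_j-w_D),\qquad j<D.$$
Then $z\in[-1,2]^{2D-1}$. Expanding the squares gives, for every $j$ and $t$,
$$\|z-(te_j,v_j)\|^2=(t-s_j)^2-w_j+\big(\|z\|^2-s_D^2+w_D\big).$$
The last bracket does not depend on $j$ or $t$. So every point of the chosen intervals is strictly closer to $z$ than every other point of the support.

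In particular, choose a block of consecutive sample points on each segment, allowing empty blocks. If the sizes add up to $k$, the union of the blocks is $\mathcal N(z)$ for some $z$ in the cube. Scale and translate this cube into $B(x,r)$. The resulting distribution belongs to $\mathcal P$.

Let $m_0=\lfloor(1-\varepsilon/2)L/I\rfloor$. Call a segment *good* if, for every $1\le m\le m_0$, it has a block of $m$ consecutive sample points with a strict majority of zeros.

A segment receives $n/D\ge e^L$ inputs on average. If it receives at least $e^L/2$, it contains $\lfloor e^L/(2m_0)\rfloor$ disjoint blocks of any given size $m\le m_0$. By (2.1), each has a majority of zeros with probability at least $cm_0^{-1/2}e^{-(1-\varepsilon/2)L}$. Hence a given segment fails to be good with probability at most
$$\exp(-e^L/8)+m_0\exp\big(-cm_0^{-3/2}e^{\varepsilon L/2}\big)\to0.$$

By Markov's inequality, at least $(1-\varepsilon/4)D$ segments are good with probability tending to one. For large $L$,
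$$(1-\varepsilon/4)Dm_0\ge(1-\varepsilon)DL/I\ge k.$$
We can therefore choose blocks on distinct good segments, each with a majority of zeros, whose sizes add up to $k$. The corresponding $z\in B(x,r)$ has $\hat g(z)=0$.

### A.4.2 Upper bound

The next lemma is the bound of Clarkson and Shor (1989). We include a proof because we need its dependence on $d$.

**Lemma 2.** *For any $n>d$ inputs in $\mathbb R^d$, the number of distinct sets $\mathcal N(z)$, $z\in\mathbb R^d$, is at most*
$$\exp\big[D\{\log(n/D)+2\log(1+k/D)+7\}\big].$$

*Proof.* For each such set $S$, choose $z_S$ with $\mathcal N(z_S)=S$. Put $f_i(z)=\|X_i\|^2-2z\cdot X_i+\delta i$. For small $\delta>0$ there are numbers $t_S$ with $f_i(z_S)<t_S$ for $i\in S$ and $f_i(z_S)>t_S$ for $i\notin S$.

These strict inequalities survive a small perturbation of the coefficients. We may thus assume that the graphs of the $f_i$ are hyperplanes in general position in $\mathbb R^{d+1}$. The points $(z_S,t_S)$ lie in distinct cells of this arrangement. Each of these cells has a vertex, with at most $k$ graphs strictly below it, and each vertex belongs to $2^{d+1}$ cells. It suffices to count such vertices.

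Keep each hyperplane independently with probability $p=(d+1)/(k+d+1)$. Let $m$ be the number kept, and let $P$ be the polyhedron below all of them. A vertex with at most $k$ graphs below it is a vertex of $P$ with probability at least $p^{d+1}(1-p)^k\ge(p/e)^{d+1}$.

On the other hand, $P$ has at most $2\binom mD$ vertices, by the argument of Seidel (1995). Fix a generic linear functional. Of the $d+1$ edges at a vertex, either $d+1-D$ increase it or $d+1-D$ decrease it. These edges span a face cut out by $D$ hyperplanes, and the vertex is the unique minimizer or maximizer on that face.

Since $\mathbb E\binom mD=\binom nDp^D$, the number of sets is at most
$$2(2e)^{d+1}\binom nD\,p^{-(d+1-D)}.$$
Now use $d+1\le3D$, $1/p\le1+k/D$ and $\binom nD\le(en/D)^D$. ∎

For a distribution in $\mathcal P$, (A.1) shows that $B(x,r)$ contains at least $k$ inputs, except with probability at most $e^{-k/4}$. In that case all neighbors of every $z\in B(x,r)$ lie in $B(x,3r)$. Given the inputs, each such neighborhood votes $0$ with probability at most $e^{-kI}$. Lemma 2 and a union bound prove (3.1).

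If $kI\ge(1+\varepsilon)DL$, then $k/D\to\infty$. As $\log(n/D)\le L+1$, the second exponent in (3.1) is at most $-kI\{\varepsilon/(1+\varepsilon)-o(1)\}$. This completes the proof of Theorem 4. ∎

## A.5 Proof of Theorem 5

Write $H=H_d(L)$. Since $L\to\infty$, we have $H/d\to\infty$, as one sees by separating the cases $d\le\sqrt L$ and $d>\sqrt L$. Also $H\le2dL$. No constant in this section depends on $d$.

### A.5.1 Geometry of caps

Fix $z_0\in\mathbb S^d$ and let $T=X\cdot z_0$ with $X\sim\mu$. For $0<p<1/2$, let $t=\cos\theta$ satisfy $\mathbb P(T\ge t)=p$. Put
$$\tau=\frac{\tan\theta}{\sqrt d},\qquad s=t\tau^2=\frac{\tau\sin\theta}{\sqrt d},\qquad U=\frac{t-T}s.$$
The cap of mass $p$ around $z_0$ is $\{U\le0\}$.

**Lemma 3.** *There is an absolute constant $p_0\in(0,1/e)$ such that, for $p\le p_0$, we have $\tau\le1$ and:*

*(a) $1-T^2\le\sin^2\theta\,(1+2U/d)$, and the density of $U$ at $u$ is at most $14pe^u$;*

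*(b) $d\log(1/\tau)=H_d(\log(1/p))+O(d)$;*

*(c) two caps of mass $p$ whose centers are at angle at least $K\tau$ intersect in a set of mass at most $14pe^{-K^2/8}$.*

*Proof.* Expanding $T=t-sU$ gives
$$1-T^2=\sin^2\theta\,\Big(1+\frac{2U}d-\frac{\tau^2U^2}d\Big). \tag{A.5}$$
This proves the first inequality in (a), and shows that $U\ge-d/2$.

The density of $T$ is $f(v)=c_d(1-v^2)^{(d-2)/2}$, with $c_d\asymp\sqrt d$. By (A.5), the density of $U$ on its support is at most
$$sf(t)e^{u-2u/d}\le sf(t)e^{u+1}.$$
If $\tau\le1$, then on $[-1/3,0]$ it is at least $sf(t)(1-1/d)^{(d-2)/2}\ge sf(t)e^{-1/2}$. Integrating both bounds over $u\le0$ gives $sf(t)/5\le p\le e\,sf(t)$. This proves (a) when $\tau\le1$. It also gives
$$p\asymp\tau\sin^{d-1}\theta=\tau\Big(1+\frac1{d\tau^2}\Big)^{-(d-1)/2},\qquad\tau\le1.$$
At $\tau=1$ the right side is at least $e^{-1/2}$. Since $p$ increases with $\tau$, every sufficiently small $p$ has $\tau\le1$.

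For (b), put $\lambda=\log(1/p)\ge1$ and $y=\tau^{-2}\ge1$. Then
$$\lambda=\tfrac12\log y+\tfrac{d-1}2\log(1+y/d)+O(1).$$
If $y\ge d$, this gives $\frac d2\log y=\lambda+\frac d2\log d+O(d)$ and $\lambda\ge cd$. If $y<d$, it gives $\lambda\asymp y$ and $\lambda=O(d)$. Each case implies (b).

For (c), let $\varphi$ be the angle between the centers. The caps are disjoint if $\varphi=\pi$. Otherwise, take $z_0$ to be the spherical midpoint of the centers. A point in both caps satisfies $T\ge t/\cos(\varphi/2)\ge t(1+\varphi^2/8)$, so $U\le-\varphi^2/(8\tau^2)$. Now apply (a). ∎

### A.5.2 Lower bound

Assume $kI\le(1-\varepsilon)H$. Let $A\ge2$ and $K\ge1$ be constants to be chosen, and take $p=Ak/n$. Since $kI\le2dL$, we have $\log(1/p)\ge L-O(\log L)$. Lemma 3(b) gives $d\log(1/\tau)\ge(1-o(1))H$.

Take a maximal set of points at pairwise angles at least $K\tau$ in the cap of angular radius $r$ around $x$. All of them lie in $B(x,r)$. The caps of angular radius $K\tau$ around them cover the larger cap. Comparing volumes by means of $2u/\pi\le\sin u\le u$ on $[0,\pi/2]$, we find that their number is at least
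$$\{2r/(\pi K\tau)\}^d\ge e^{(1-o(1))H}. \tag{A.6}$$
We select $N$ of these points, $z_1,\dots,z_N$, and write $C_j$ for the cap of mass $p$ around $z_j$. By passing to subsequences, we may assume that $k$ is constant or that $k\to\infty$.

*Constant $k$.* By (A.1) and Lemma 3(c), outside an event of probability at most
$$Ne^{-Ak/8}+14N^2Ake^{-K^2/8},$$
every $C_j$ contains $k$ inputs and no two caps share an input. The sets $\mathcal N(z_j)$ are then disjoint, and all vote $1$ with probability at most $(1-q^k)^N$. Choosing first $N$, then $A$, then $K$ makes the total failure probability arbitrarily small.

*Diverging $k$.* Choose $\gamma\in(0,1/2)$ and $I'$ with
$$\mathrm{kl}(\tfrac12+\gamma)<I'<I/(1-\varepsilon).$$
Take $N=\lceil e^{kI'}\rceil$, which (A.6) permits. Put $\delta=\gamma^2/\{8\log(1/q)\}$ and $A=8(I'+1)$.

By (A.1) and Lemma 3(c), the probability that some $C_j$ has fewer than $k$ inputs, or that two of the caps share at least $\delta k$ inputs, is at most
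$$Ne^{-Ak/8}+N^2\big(14eAe^{-K^2/8}/\delta\big)^{\delta k}.$$
This tends to zero when $K$ is large. Condition on inputs outside this event. Then $|\mathcal N(z_i)\cap\mathcal N(z_j)|\le\delta k$ for $i\ne j$.

Let $E_j$ be the event that $\mathcal N(z_j)$ has at least $(\frac12+\gamma)k$ zeros, and let $P=\mathbb P(E_j)$. By (A.2), $NP\ge1$ for large $n$. Every assignment of at most $\delta k$ labels has probability at least $q^{\delta k}$. Conditioning on the labels in $\mathcal N(z_i)$ therefore gives $\mathbb P(E_i\cap E_j)\le P^2q^{-\delta k}$ for $i\ne j$. The second moment inequality yields
$$\mathbb P\Big(\bigcup_jE_j\Big)\ge\frac{(NP)^2}{NP+N^2P^2q^{-\delta k}}\ge\frac{q^{\delta k}}2. \tag{A.7}$$

We now use the convex distance inequality of Talagrand (1995). For independent labels $Y$ and any set $F$ of label vectors, it states that
$$\mathbb P(Y\in F)\,\mathbb P\{d_T(Y,F)\ge u\}\le e^{-u^2/4},$$
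where
$$d_T(y,F)=\sup_{w\ge0,\ \|w\|\le1}\ \inf_{y'\in F}\sum_iw_i\mathbf 1\{y_i\ne y_i'\}.$$

Let $F$ consist of the label vectors for which every $\mathcal N(z_j)$ votes $1$. A vector in $E_j$ differs from each vector of $F$ in at least $\gamma k$ of the $k$ coordinates in $\mathcal N(z_j)$. Its convex distance from $F$ is thus at least $\gamma\sqrt k$. With (A.7), we obtain
$$\mathbb P(Y\in F)\le2q^{-\delta k}e^{-\gamma^2k/4}=2e^{-\gamma^2k/8}\to0.$$
Hence $V_n(x,r)\to1$.

### A.5.3 Upper bound

Counting all neighborhoods by Lemma 2 would cost order $dL$ in the exponent. The next lemma lets us count only a net at scale $\tau$.

**Lemma 4.** *Fix $\delta\in(0,1)$ and $M\ge1$, and put $A=8M$. There are constants $\beta,J$ with the following property. Suppose $k\ge d$ and $p=Ak/n\le p_0$, and fix $z_0\in\mathbb S^d$. With probability at least $1-(J+2)e^{-Mk}$,*
$$|\mathcal N(z_0)\setminus\mathcal N(z)|\le3\delta k$$
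*for all $z\in\mathbb S^d$ within angle $\arctan\{\tau/(4\beta)\}$ of $z_0$.*

*Proof.* Write $X_i=T_iz_0+Z_i$ with $Z_i\perp z_0$, and put
$$U_i=(t-T_i)/s,\qquad W_i=\sqrt d\,Z_i/\sin\theta.$$
Each $z$ in the statement is a positive multiple of $z_0+\tau y$, where $y\perp z_0$ and $\|y\|\le1/(4\beta)$. Its neighbors are the $k$ indices with the smallest values of $U_i-y\cdot W_i$. We establish three events.

First, by (A.1), at least $k$ indices have $U_i\le0$, except with probability at most $e^{-Mk}$.

Second, split $(-\infty,0]$ into $J$ half-open intervals, each of probability $p/J$ under the law of $U$. Choose $J$ so that $\{eA/(J\delta)\}^\delta\le e^{-M}$. By (A.1), each interval contains fewer than $\delta k$ of the $U_i$, except with total probability at most $Je^{-Mk}$. By Lemma 3(a), each has length at least $2\sigma$, where $\sigma=1/(28J)$. On this event, any interval of length $2\sigma$ contains at most $2\delta k$ of the nonpositive $U_i$.

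Third, write $u_+=\max(u,0)$, and say that $y$ *moves* the index $i$ if
$$2|y\cdot W_i|>\sigma+(U_i)_+.$$
We show that no admissible $y$ moves $m=\lceil\delta k\rceil$ indices, except with probability at most $e^{-Mk}$.

Fix a $\frac12$-net of at most $5^d$ unit vectors in $z_0^\perp$. Suppose $y$ moves every index in a set $S$ of size $m$, and let $\zeta_i$ be the sign of $y\cdot W_i$. Then some net vector $w$ satisfies
$$\sum_{i\in S}\zeta_i\,w\cdot W_i\ge\frac12\Big\|\sum_{i\in S}\zeta_iW_i\Big\|\ge2\beta\sum_{i\in S}|y\cdot W_i|\ge\beta\sum_{i\in S}\{\sigma+(U_i)_+\}. \tag{A.8}$$

Given $U_i$, the vector $W_i$ is uniform on a sphere in $z_0^\perp$. By Lemma 3(a), its squared radius is at most $d\{1+(U_i)_+\}$. The even moments of $w\cdot W_i$ are therefore at most those of a centered Gaussian with variance $1+(U_i)_+$, and its odd moments vanish. For $\beta\ge3$, Lemma 3(a) then gives
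$$\mathbb Ee^{\pm w\cdot W_i-\beta\sigma-\beta(U_i)_+}\le e^{1/2-\beta\sigma}\Big(p+14p\int_0^\infty e^{-(\beta-3/2)u}du\Big)\le25pe^{-\beta\sigma}.$$

Apply Markov's inequality for each fixed $S$, signs and $w$. The probability that the first sum in (A.8) reaches the last expression for some choice is at most
$$5^d\binom nm2^m(25pe^{-\beta\sigma})^m\le5^d\big(50eAe^{-\beta\sigma}/\delta\big)^m.$$
Since $d\le k$, this is at most $e^{-Mk}$ for a large constant $\beta$.

Suppose all three events occur, and fix $z$ with its vector $y$. The sets $\mathcal N(z)\setminus\mathcal N(z_0)$ and $\mathcal N(z_0)\setminus\mathcal N(z)$ have equal size. If this size is less than $\delta k$, we are done. Otherwise the first set contains an unmoved index $i$. Let $j$ be any unmoved index of the second set. Then $U_j\le\min(0,U_i)$ and $U_i-y\cdot W_i\le U_j-y\cdot W_j$. Hence
$$U_i-U_j\le\sigma+\tfrac12(U_i)_+\le\sigma+\tfrac12(U_i-U_j).$$
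So $U_j\in[U_i-2\sigma,U_i]$, and there are at most $2\delta k$ such indices $j$. Adding the moved indices proves the lemma. ∎

Now assume $kI\ge(1+\varepsilon)H$. Since $r<1$ and $\hat g(z)=\hat g(z/\|z\|)$ for $z\ne0$, it suffices to show that $\hat g\equiv1$ on $\mathbb S^d$ with probability tending to one.

If $kI\ge4dL$, this follows from a union bound and Lemma 2 in $\mathbb R^{d+1}$. We may therefore assume $kI<4dL$. Take $M=\max(1,I)$, and choose $\delta$ so small that $\frac12-3\delta>q$ and
$$I''=\mathrm{kl}(\tfrac12-3\delta)>I/(1+\varepsilon).$$
For large $n$ we have $k\ge d$ and $p=8Mk/n\le p_0$, so Lemma 4 applies. Also $\log(1/p)\le L$.

The sphere has a net of angular radius $\arctan\{\tau/(4\beta)\}$ with at most $(C\beta/\tau)^d$ points. By Lemma 3(b), this number is at most $e^{H+O(d)}$.

Suppose $\hat g(z)=0$, and let $z_0$ be a net point nearest to $z$. Either the conclusion of Lemma 4 fails at $z_0$, or $\mathcal N(z_0)$ contains at least $(\frac12-3\delta)k$ zeros. By (A.2),
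$$V_n(x,r)\le e^{H+O(d)}\big\{(J+2)e^{-Mk}+e^{-kI''}\big\}.$$
This tends to zero, because $d=o(H)$, $M\ge I''$, and $kI''\ge(1+c)H$ for some $c>0$. ∎

## A.6 Proof of Proposition 1

Place $M=\lfloor n^{1-\varepsilon/2}\rfloor$ disjoint balls of radius $cM^{-1/d}$ inside $B(x,r)$. Each receives at least $c'n^{\varepsilon/2}$ inputs on average, while $k=O(\log n)$. By (A.1), with probability tending to one they all contain at least $k$ inputs. Their centers $z_1,\dots,z_M$ then have disjoint neighborhoods.

Condition on such inputs. The predictions $\tilde g(z_j)$ are independent under either choice of $\eta$. Each is a test between $\mathrm{Bernoulli}(q)$ and $\mathrm{Bernoulli}(1-q)$ based on $k$ observations. By the Neyman–Pearson lemma, majority vote minimizes the sum of the two error probabilities, so this sum is at least $2\pi_k$.

For one of the two choices of $\eta$, the $M$ error probabilities thus add up to at least $M\pi_k$. Under that choice, some prediction is wrong with probability at least $1-e^{-M\pi_k}$. By (2.1), $M\pi_k\ge n^{\varepsilon/2-o(1)}$. Averaging over the inputs gives $v_0+v_1\ge1-o(1)$. ∎
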